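# A Short Proof of the Rate of Convergence for Parallel Subspace Correction Methods for Strongly Convex Variational Inequalities

Claude

*Autonomous unpublished manuscript*

## Introduction

Let $V\neq\{0\}$ be a real reflexive Banach space, $K\subset V$ a nonempty closed convex set, and $F:V\to\mathbb R$ a convex functional. This note concerns the problem

$$\min_{v\in K}F(v) \tag{1}$$

and its solution by parallel corrections in closed subspaces $V_i$ with

$$V=V_1+V_2+\cdots+V_m. \tag{2}$$

Tai, Heimsund and Xu [THX01, Theorem 1] proved that this method converges linearly, at an explicit rate, under three assumptions: strong monotonicity of $F'$, a stable decomposition compatible with $K$, and a strengthened Cauchy–Schwarz inequality. They bound the energy decrease from below by the norms of the corrections. They then bound the error by the same norms, using the local variational inequalities and a cyclic telescoping sum, and refer to [Tai03] for the remaining steps.

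Park [Par20] later analysed the iteration as a gradient method. Sharper rates for strongly convex problems are given in [Par24, Theorem 3.3] and, for the randomized method, by Jiang, Park and Xu [JPX25, Theorem 3.12]. The latter proof is the most direct one we know. It uses an additive Schwarz lemma and Bregman distances. Even when reduced to the present setting, it rests on two auxiliary estimates: a quadratic upper bound for $F$ along the subspaces and a quadratic lower bound along the error.

We prove the theorem of [THX01], under its own assumptions and with its constant, without either estimate. The three assumptions, each applied once, compare the derivatives of two functions of one real variable. The mean value theorem and convexity then give the rate.

The contribution is this shortening of the proof. The improved constant that comes out of it is already that of [Par24, JPX25]. The convexity step is taken from [TX02, THX01]. Testing the local problems with a fraction of the error is a device of [Nes13, RT14], used for Schwarz methods in [Par20]. Comparing two functions through their derivatives is in the spirit of relative smoothness [BBT17, LFN18].

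## The algorithm and its assumptions

**Algorithm 1.** Fix $u^0\in K$ and $0<\alpha\le 1/m$. For $n\ge 0$, find in parallel

$$e_i^{n+1}=\arg\min\{F(u^n+v_i):\ v_i\in V_i,\ u^n+v_i\in K\},\qquad i=1,\dots,m, \tag{3}$$

and set

$$u^{n+1}=u^n+\alpha\sum_{i=1}^m e_i^{n+1}=(1-\alpha m)\,u^n+\alpha\sum_{i=1}^m\,(u^n+e_i^{n+1}). \tag{4}$$

The last expression is a convex combination, so the iterates stay in $K$.

The assumptions below are those of [THX01], with the same numbers. First, $F$ is Gâteaux differentiable and, for some $\kappa>0$,

$$\langle F'(w)-F'(v),w-v\rangle\ge\kappa\|w-v\|^2\qquad\forall v,w\in V. \tag{5}$$

Problems (1) and (3) then have unique solutions [ET76, p. 35].

Second, for some $C_1>0$, every pair $v,w\in K$ admits $z_i\in V_i$ with

$$v-w=\sum_{i=1}^m z_i,\qquad w+z_i\in K,\qquad \sum_{i=1}^m\|z_i\|^2\le C_1^2\|v-w\|^2. \tag{6}$$

Third, for some $C_2>0$ and all $w_{ij}\in V$, $u_i\in V_i$, $v_j\in V_j$,

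$$\sum_{i,j=1}^m\big|\langle F'(w_{ij}+u_i)-F'(w_{ij}),v_j\rangle\big|\le C_2\Big(\sum_{i=1}^m\|u_i\|^2\Big)^{1/2}\Big(\sum_{j=1}^m\|v_j\|^2\Big)^{1/2}. \tag{7}$$

We need (7) only when $u_i=v_i=y$ for one index $i$ and all the other $u_k,v_k$ vanish. In that case it gives, with $L=C_2$,

$$\langle F'(w+y)-F'(w),y\rangle\le L\|y\|^2\qquad\forall w\in V,\ y\in V_i,\ i=1,\dots,m. \tag{8}$$

## Convergence of the parallel method

Let $u$ be the solution of (1), and put

$$d_n=F(u^n)-F(u),\qquad \theta=\min\Big\{1,\frac{\kappa}{C_1^2L}\Big\}.$$

**Theorem 1.** *If (5), (6) and (8) hold, then Algorithm 1 satisfies*

$$d_{n+1}\le(1-\alpha\theta)\,d_n\qquad\forall n\ge0. \tag{9}$$

*In particular, (5), (6) and (7) imply the estimate of [THX01, Theorem 1]:*

$$d_{n+1}\le\Big(1-\frac{\alpha}{(\sqrt{1+C^*}+\sqrt{C^*})^2}\Big)d_n,\qquad C^*=\Big(C_2+\frac{(C_1C_2)^2}{2\kappa}\Big)\frac2\kappa. \tag{10}$$

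**Proof.** Split $z=u-u^n$ as $\sum_i z_i$ according to (6), with $v=u$ and $w=u^n$. For $0<s<1$,

$$
\begin{aligned}
\frac{d}{ds}\sum_{i=1}^m F(u^n+s\theta z_i)
&=\theta\sum_{i=1}^m\langle F'(u^n+s\theta z_i),z_i\rangle\\
&\le\theta\sum_{i=1}^m\Big(\langle F'(u^n),z_i\rangle+s\theta L\|z_i\|^2\Big)&&\text{(by (8) with } y=s\theta z_i)\\
&\le\theta\Big(\langle F'(u^n),z\rangle+s\kappa\|z\|^2\Big)&&\text{(by (6) and }\theta C_1^2L\le\kappa)\\
&\le\theta\,\langle F'(u^n+sz),z\rangle=\theta\,\frac{d}{ds}F(u^n+sz)&&\text{(by (5)).}
\end{aligned}
$$

Both functions of $s$ are differentiable on $\mathbb R$. By the mean value theorem, their increments over $[0,1]$ are ordered in the same way:

$$\sum_{i=1}^m\big(F(u^n+\theta z_i)-F(u^n)\big)\le\theta\big(F(u)-F(u^n)\big)=-\theta d_n. \tag{11}$$

The point $u^n+\theta z_i$ lies between $u^n$ and $u^n+z_i$, hence in $K$, so $\theta z_i$ is admissible in (3). Applying the convexity of $F$ to (4), and then (3) and (11), we get

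$$d_{n+1}-d_n\le\alpha\sum_{i=1}^m\big(F(u^n+e_i^{n+1})-F(u^n)\big)\le\alpha\sum_{i=1}^m\big(F(u^n+\theta z_i)-F(u^n)\big)\le-\alpha\theta d_n.$$

This is (9).

For (10), take $L=C_2$. Any nonzero $y$ in one of the $V_i$ shows, by (5) and (8), that $C_2\ge\kappa$. Hence $C^*\ge C_1^2C_2^2/\kappa^2\ge C_1^2C_2/\kappa$, and

$$(\sqrt{1+C^*}+\sqrt{C^*})^2\ge\max\{1,C^*\}\ge 1/\theta.\qquad\blacksquare$$

To see what has been saved, reduce the argument of [JPX25] to exact local solvers and a differentiable functional, and omit the additive Schwarz lemma. One must still derive from (8) and (5), by two separate integrations, the bounds

$$F(w+y)\le F(w)+\langle F'(w),y\rangle+\tfrac L2\|y\|^2\qquad(y\in V_i),$$

$$F(w+z)\ge F(w)+\langle F'(w),z\rangle+\tfrac\kappa2\|z\|^2\qquad(z\in V).$$

One then sums the first bound over $y=tz_i$, eliminates the linear term with the second, and chooses $t$ so that the quadratic remainder is nonpositive. In the proof above, the cancellation already takes place between the derivatives, which is where the assumptions are stated. Neither bound is proved or quoted. The framework of [JPX25] also covers inexact solvers and general nonsmooth terms, which we do not treat.

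## Domain decomposition and multigrid

The application in [THX01] is the obstacle problem on a bounded domain $\Omega$:

$$F(v)=\tfrac12a(v,v)-f(v),\qquad a(v,w)=\int_\Omega\nabla v\cdot\nabla w\,dx,\qquad K=\{v\in V:\ v\ge\psi\}.$$

Here $V$ is $H_0^1(\Omega)$ or a finite element subspace of it, $f\in V'$, and $K$ is assumed nonempty. In the norm $\|v\|^2=a(v,v)$, conditions (5) and (8) hold with $\kappa=L=1$ for any choice of subspaces. Whenever (6) holds, Theorem 1 therefore gives

$$d_{n+1}\le\Big(1-\frac{\alpha}{\max\{1,C_1^2\}}\Big)d_n.$$

Thus, as in [Par20], only $C_1$ has to be estimated. Bounds for it, for overlapping subdomains and for multigrid, are given in [THX01, (32) and (35)].

## A test example

Take $V=K=\mathbb R^2$ with the Euclidean norm and $F(v)=\frac12\|v\|^2$, so that $u=0$ and $\kappa=L=1$. For $0<\beta\le\pi/4$, let $V_1$ and $V_2$ be spanned by $p_1=(\cos\beta,\sin\beta)$ and $p_2=(\cos\beta,-\sin\beta)$. If $(x,y)=a_1p_1+a_2p_2$, then

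$$a_1^2+a_2^2=\frac{x^2}{2\cos^2\beta}+\frac{y^2}{2\sin^2\beta}.$$

The best constant in (6) is therefore given by $C_1^2=1/(2\sin^2\beta)$, and $\theta=2\sin^2\beta$.

For $u^n=(0,y)$ one finds

$$e_1^{n+1}=-y\sin\beta\;p_1=\theta z_1,\qquad e_2^{n+1}=y\sin\beta\;p_2=\theta z_2.$$

The test vectors of the proof are here the exact corrections, and (11) is an equality. Moreover $u^{n+1}=(1-\alpha\theta)u^n$, so

$$d_{n+1}=(1-\alpha\theta)^2d_n\ge(1-2\alpha\theta)\,d_n.$$

For every $\theta\in(0,1]$, the decrement $\alpha\theta$ in (9) can thus be improved in general by at most a factor of two.
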